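# The Optimal Exponent of 1/ε for Base Station Placement in Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximation schemes of Shi, Hou and Efrat place $M$ base stations in a multi-hop sensor network by solving about $\varepsilon^{-2M}$ linear programs. For one station, their lifetime scheme lowered the exponent of $1/\varepsilon$ from 4 to 2. This paper asks whether the exponent can be lowered again. We show that, under the Strong Exponential Time Hypothesis, it cannot. For every fixed $M\ge1$, every fixed rational path loss index $n\ge1$ and every $c>0$, no $(1-\varepsilon)$ approximation algorithm for network lifetime runs in time $|I|^{O(1)}\varepsilon^{-(2M-c)}$, where $|I|$ is the input length. The same reduction shows that placing a single base station is NP-hard, although routing for a given location is a linear program. Both results extend to weighted network capacity when transmission has a positive distance-independent cost. The hard networks are planar point sets in which every link is available. Their rates and energies are non-uniform and are written in binary.

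**Keywords:** Base station placement, network lifetime, network capacity, wireless sensor networks, approximation algorithm, lower bound

## 1. Introduction

The energy that a sensor spends on a bit depends on how far the bit is sent, so the performance of a sensor network depends on where its base stations stand. Once they are placed, an optimal multi-hop routing can be found by linear programming (LP). Choosing the locations adds only two real variables per station.

Known algorithms handle these variables by enumeration. For one station, Efrat, Har-Peled and Mitchell [7] obtained a $(1-\varepsilon)$ approximation of the maximum lifetime from $O(N\varepsilon^{-4}\ln(N/\varepsilon))$ candidate locations, where $N$ is the number of sensors. Shi, Hou and Efrat [14] reduced this number to $O(N\varepsilon^{-2}\ln(N/\varepsilon))$ by aligning several geometric progressions. With $M$ stations, their algorithms for lifetime and for weighted capacity depend on the accuracy as $\varepsilon^{-2M}$, up to logarithmic factors.

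It is natural to ask whether this complexity reduction can be repeated. An algorithm need not fix its candidates in advance. It could use the solution of one LP to choose the next location, and one might hope for a dependence such as $\log(1/\varepsilon)$. The known NP-completeness result [3] does not exclude this, because there the number of stations is part of the input.

We prove that the exponent reached in [14] is final. The following results hold for every fixed $M\ge1$ and all fixed rational energy parameters with path loss index $n\ge1$.

- Maximizing lifetime is NP-hard, already for $M=1$. Under the Strong Exponential Time Hypothesis (SETH), no approximation scheme has an exponent of $1/\varepsilon$ below $2M$, whatever polynomial in the input length it is allowed (Theorem 2).
- Unconditionally, the lifetime of a network with $\log^{O(1)}(1/\varepsilon)$ sensors can have $\varepsilon^{-2M+o(1)}$ peaks separated by valleys of relative depth $\varepsilon$ (Corollary 1).
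- The two hardness results also hold for weighted capacity if the distance-independent transmission cost is positive (Theorem 3).

The reduction stores a truth assignment in the digits of the stations' coordinates and lets the network check it. The main difficulty is that we cannot choose the links or their costs. Every sensor can reach every other, and all costs come from distances in the plane. We overcome this with a procedure that embeds linear constraints in a network so tightly that no energy is left for unintended links.

Section 2 gives the model. Section 3 develops the embedding procedure. Sections 4 and 5 apply it to lifetime and to capacity. Section 6 discusses related work, and Section 7 concludes.

## 2. Network Model and Base Station Placement Problems

We use the model of [14] and identify the plane with $\mathbb C$. Sensor $i$ has position $p_i$, data rate $r_i>0$ and energy $e_i>0$. A *node* is a sensor or a base station. Sending one unit of data from sensor $i$ to a node $j$ at distance $d_{ij}$ costs
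$$c_{ij}=\alpha+\beta d_{ij}^{\,n},$$
and receiving one unit costs $\rho$. A *routing* is a flow $f\ge0$ with $r_i+\sum_kf_{ki}=\sum_jf_{ij}$ at each sensor. The power of sensor $i$ is
$$E_i=\rho\sum_kf_{ki}+\sum_jc_{ij}f_{ij}.$$
Throughout, the integer $M\ge1$ and the rationals $n\ge1$, $\beta>0$ and $\alpha,\rho\ge0$ are fixed. Hidden constants may depend on them.

- In the **lifetime problem**, we choose $M$ locations and a routing to maximize $\min_ie_i/E_i$. We write $T(x)$ for the best lifetime of a placement $x$, and $T^*$ for the optimum.
- In the **capacity problem**, a required lifetime and weights $w_i\ge0$ are given. The rates are variables in $[r_{\min},r_{\max}]$, and we maximize $\sum_iw_ir_i$.

From a $(1-\varepsilon)$ approximation algorithm we require only a number between $(1-\varepsilon)$ times the optimum and the optimum. An algorithm that returns locations yields such a number after one LP, up to rounding.

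SETH [8] states that for each $c>0$ there is a clause width for which satisfiability of CNF formulas with $\nu$ variables cannot be decided in time $O(2^{(1-c)\nu})$.

Decomposing a flow into paths and cycles gives the following.

**Property 1.** (i) Cycles can be removed from a routing without increasing any power. Afterwards no sensor sends or receives more than $\sum_ir_i$. (ii) If a routing for rates $r_i'\ge\lambda r_i$ has powers $E_i$, then some routing for the rates $r_i$ has powers at most $E_i/\lambda$.

**Remark 1.** The upper bound that we match can be seen directly. Stations may be kept in the convex hull of the sensors. Let $d_0$ and $d_1$ be the smallest positive and the largest distance between sensors. Around each sensor take a polar grid consisting of its center and the points with angular step $\varepsilon$ and radial ratio $1+\varepsilon$, at radii from $\varepsilon d_0$ to $d_1$. Moving a station to the closest grid point of its nearest sensor multiplies each distance by at most $1+O(\varepsilon)$. Both problems can therefore be approximated in time $|I|^{O(1)}\varepsilon^{-2M}\log^{O(1)}(1/\varepsilon)$. For capacity, this relaxes $r_{\min}$ by a factor $1-O(\varepsilon)$. Our lower bound allows that relaxation.

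Table I lists the notation shared by the next three sections. Other symbols are local to their section.

*Table I. Notation*

| Symbol | Meaning |
|---|---|
| $o_m$, $x_m$ | Site of station $m$, and the station's offset from it |
| $G$ | Total number of gateways |
| $u_i$ | Excess over 1 of the cost from gateway $i$ to its station |
| $g_i$, $h_i$ | Flow on that link, and the product $g_iu_i$ |
| $P$ | Polynomial loss in the embedding |
| $\eta$ | Scale of the offsets |
| $\zeta$, $\gamma$ | Negligible error, and the lifetime gap |

## 3. A Procedure for Embedding Linear Constraints in a Sensor Network

In this section we work in the *ideal model*, where $\alpha=\rho=0$, $\beta=1$ and the data may be real numbers. Section 4.4 returns to the given parameters.

### 3.1. Basic Idea

Fix *sites* $o_m=10m$ for $1\le m\le M$. On the unit circle around each site put the same number, at least eight, of equally spaced sensors, called *gateways*. If station $m$ stands at $o_m+x_m$ and $i$ is a gateway of that site, put
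$$u_i=|p_i-o_m-x_m|^n-1 .$$
Sending a flow $g_i$ to the station costs $g_i+h_i$, where $h_i=g_iu_i$. So a gateway multiplies a flow by a function of the station's position. The rest of the network will test linear inequalities on these products.

**Definition 1.** A *gateway system* $\mathcal S$ is a list of linear inequalities in the variables $g_i,h_i$ and auxiliary variables $y_j\in[0,1]$. All coefficients and constants lie in $[-1,1]$. Its size $k$ is the total number of gateways, auxiliary variables and inequalities. A system holds *within* $\epsilon$ if no inequality is violated by more than $\epsilon$. An equation counts as two inequalities.

**Theorem 1.** There is an integer $P=k^{O(1)}$, depending only on $k$, $M$ and $n$, with the following property. For every gateway system $\mathcal S$ of size $k$ and all $0<\eta,\zeta\le1/P$, there is a network in the ideal model such that:

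**(a)** Suppose that all $|x_m|\le\eta$, and that some $g\in[0,\frac12]^G$ and $y$, together with $h_i=g_iu_i$, satisfy $\mathcal S$ within $\zeta$ and $|\sum_ih_i|\le\zeta$. Then $T(x)\ge1-P\zeta$.

**(b)** Suppose that a placement has lifetime at least $1-\gamma$, where $\zeta\le\gamma\le\frac1{10}$. Then, after renumbering the stations, all $|x_m|\le4\eta$. Moreover, some $g\ge0$ and $y$, together with $h_i=g_iu_i$, satisfy $\mathcal S$ within $P(\gamma+|\sum_ih_i|)$.

The number of sensors and all coordinates, rates and energies are at most $P$ in absolute value. All rates and energies are at least $\zeta\eta^n$.

The term $\sum_ih_i$ appears because energy saved at the gateways can pay for unintended links. Section 4 will make it vanish.

The proof has four phases. We write $O^*(\epsilon)$ for a quantity of absolute value at most $k^{O(1)}\epsilon$, where the bound is independent of $\eta$, $\zeta$, $\gamma$ and the coefficients of $\mathcal S$.

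### 3.2. Construction

**Phase 1: A flow graph.** We express $\mathcal S$ by a directed graph whose arcs carry values $z_a\in[-1,1]$. Let $\sigma_{va}=1$ if $v$ is the tail of $a$, and $\sigma_{va}=-1$ if it is the head. Each vertex is a gateway, an *open* vertex or a *closed* vertex.

Open and closed vertices obey the conservation law $\sum_a\sigma_{va}z_a=0$. A closed vertex also obeys one side law
$$\sum_a\sigma_{va}\lambda_{va}z_a=b_v,\qquad \lambda_{va}\in[1,3],\quad |b_v|\le1. \tag{1}$$
Any equation on the incident arcs with coefficients and constant in $[-1,1]$ takes this form after adding twice the conservation law.

Gateway $i$ is the tail of two arcs, with values $z_i,z_i'$ and with $\lambda=1,2$ respectively. For a constant $\kappa\in(0,1)$ fixed in Phase 3, substitute
$$g_i=-z_i-2z_i',\qquad h_i=\kappa(z_i+z_i'),\qquad y_j=(1+z_j)/2 \tag{2}$$
in $\mathcal S$. Here each $y_j$ has its own new variable $z_j$.

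After division by $10k$, each inequality reads $\ell(z)\le0$, where $\ell$ is affine and $|\ell|\le\frac12$ on the cube. Replace it by $\ell(z)+(1+z_{\rm sl})/2=0$, with a new slack variable $z_{\rm sl}\in[-1,1]$. We obtain a system $Az=b$ with entries in $[-1,1]$. Add zero rows so that the number $H$ of rows is at least the number of columns.

The graph has one open *ground* vertex and $H$ closed *row* vertices. For each column $j$ it also has a path of $H$ closed vertices.

- The path is entered by an arc with value $z_j$. This arc comes from the gateway if $j$ is a gateway variable, and from the ground otherwise.
- The $t$-th vertex of the path has an arc to row vertex $t$. Its side law says that this arc carries the fraction $1/(H-t+1)$ of the incoming value.
- Row vertex $t$ has an arc to the ground. Its side law says that the values arriving from the paths, weighted by $A_{tj}$, sum to $b_t/H$.

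**Claim 1.** (i) Suppose that $z$ lies in the cube, satisfies $Az=b$ within $\epsilon$, and has $|\sum_i(z_i+z_i')|\le\epsilon$. Then it extends to arc values in $[-1,1]$ that satisfy all laws within $O^*(\epsilon)$. (ii) If arc values satisfy all laws within $\epsilon$, then $Az=b$ holds within $O^*(\epsilon)$.

*Proof.* For (i), send $z_j/H$ from path $j$ to each row vertex, and fill in the other values by conservation. They lie in $[-1,1]$ because there are at most $H$ columns. The imbalance at the ground is $\sum_i(z_i+z_i')$.

For (ii), each vertex of a path multiplies the preceding error by at most 1 and adds $O(\epsilon)$. Hence each row vertex receives $z_j/H+O^*(\epsilon)$ from path $j$. ∎

**Phase 2: A disc layout.** Two operations preserve Claim 1 when they are applied polynomially often. We may subdivide an arc by an open vertex. We may also replace a crossing of two arcs by a closed vertex whose side law says that the first arc keeps its value.

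**Lemma 1.** After $k^{O(1)}$ such operations, no two non-open vertices are adjacent, and the vertices can be represented by discs with the following properties, for some $\Delta=k^{-O(1)}<1/10$.

1. A gateway has the unit disc centered at it, and distinct gateways are at least $\Delta$ apart. Every other disc has radius in $[\Delta,\frac12]$ and is at least $\frac12$ from every site.
2. Adjacent vertices have externally tangent discs. Other pairs of discs are at least $\Delta$ apart, unless both are gateways of one site.
3. Mark the tangency point of each arc, and a suitable further boundary point of each open disc. Each marked point is at least $\Delta$ from all discs other than the one or two that define it.

The layout lies in a region of diameter $k^{O(1)}$, and it does not depend on the coefficients in the laws.

The proof is in the Appendix. By item 3, marked points are pairwise at least $\Delta$ apart. Let $\lambda_a$ be the coefficient $\lambda_{va}$ at the non-open end of arc $a$, or 1 if both ends are open.

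**Phase 3: The sensors.** Put $\tau=\Delta^2/10^4$ and $\kappa=(\tau/4)^n$. Increase the radius of each non-gateway disc by $\tau$, and let $R_v$ denote the resulting radius of disc $v$. For gateways, $R_v=1$.

Adjacent discs now overlap by $\tau$ or $2\tau$. Changing $R_v^n$ by at most $\kappa$ changes $R_v$ by at most $\tau/4$. After such changes, the two circles of an arc still intersect. Each intersection point is within $2\sqrt\tau=\Delta/50$ of the arc's marked point. Indeed, by Stewart's identity, the squared distance is a convex combination of the two increases in squared radius, and each increase is less than $4\tau$.

We use four kinds of sensors.

- **Hubs.** Put a hub at the center of each disc, the gateways being their own hubs. Its rate $r_v$ is $3$ for a gateway, $\sum_{a\ni v}\lambda_a+b_v$ for a closed vertex, and $6\deg v$ for an open vertex. Its energy is
$$e_v=R_v^nr_v-\kappa\deg v.$$
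- **Relays.** For each arc $a$, put a relay at a point whose cost from each of the two end hubs $v$ is $R_v^n-\kappa/\lambda_a$. It has rate 1 and energy $(1+2\lambda_a)c_a$, where $c_a$ is its cost to the drain of $a$, defined next.
- **Drains.** For each arc, put a drain at a point whose cost from each end hub $v$ is $R_v^n+\kappa$. For each open vertex $v$, put a drain at distance $R_v$ from the hub, in the direction of its further marked point. Each drain has rate 1. It has enough energy to send twice the total rate of the network across the whole layout.
- **Anchors.** Put two anchors at $o_m\pm2\eta$ for each site. Each has rate $\zeta$ and energy $\zeta(3\eta)^n$.

Closed vertices have degree at least two, so every hub has $r_v\ge\max(1,\frac12\deg v)$ and $e_v\ge R_v^n/2$. A relay and its drain are at most $\Delta/25$ apart. Their costs from an end hub differ by at least $\kappa$, so $c_a\ge k^{-O(1)}$. The size bounds in Theorem 1 follow.

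### 3.3. Verification

**Phase 4.** In an *intended* routing, hub $v$ sends $\lambda_a(1+\sigma_{va}z_a)$ to the relay of each incident arc $a$. In addition, a gateway sends $g_v$ to its station, and an open hub sends its remaining data to its drain. If the total outflow of the hub is $r_v'$, its power is
$$R_v^nr_v'-\kappa\deg v-\kappa\sum_a\sigma_{va}z_a+h_v, \tag{3}$$
where $h_v=0$ for non-gateways.

Thus flow balance at a closed hub is exactly (1), and at a gateway it is the first equation of (2). Given flow balance, the equality $E_v=e_v$ is the conservation law at a non-gateway hub. At a gateway it is the second equation of (2).

*Proof of Theorem 1(a).* For large enough $P$ we have $|u_i|\le\kappa/2$. Solving (2) gives $z_i=g_i+2h_i/\kappa$ and $z_i'=-g_i-h_i/\kappa$, both in $[-1,1]$. Give each slack variable the value $-1+2\max(0,-\ell(z))$. Claim 1(i) then provides arc values that satisfy all laws within $O^*(\zeta)$.

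Use the intended routing. Each relay forwards $1+2\lambda_a$ to its drain. Drains and anchors send directly to the nearest station. The relays, drains and anchors stay within their energies. By (3), the rates and powers of the hubs differ from $r_v$ and $e_v$ by $O^*(\zeta)$. Property 1(ii) gives lifetime $1-O^*(\zeta)$. ∎

*Proof of Theorem 1(b).* Take a routing with $E_i\le e_i/(1-\gamma)$ for all $i$.

*The anchors locate the stations.* An anchor sends at least $\zeta$ at an average cost below $(3.5\eta)^n$, so some node lies within $3.5\eta$ of it. No sensor does, so that node is a station. There are $M$ sites and $M$ stations, so each site has exactly one station, within $3.5\eta$ of both its anchors.

It follows that $|x_m|\le3.5\eta$, and that the station is at least $\eta/2$ from each anchor. Every link out of an anchor therefore costs at least $(\eta/2)^n$. The flow through an anchor is at most $2\cdot6^n\zeta$.

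Let $g_i$ be the flow from gateway $i$ to the station of its site. Put $h_i=g_iu_i$ and $S=\gamma+|\sum_ih_i|$.

*A dual certificate.* Give each node a potential $\varphi$ and an energy price $q$:

- hub $v$ has $\varphi=R_v^n$ and $q=1$;
- the relay of $a$ has $\varphi=\kappa/\lambda_a$ and $q=\varphi/c_a$;
- all other nodes have $\varphi=q=0$.

Hub $v$ contributes $-\kappa\deg v$ to $\sum_i(q_ie_i-\varphi_ir_i)$, and each relay contributes $2\kappa$. So this sum is zero. Define the reduced costs $\bar c_{ij}=q_ic_{ij}+\varphi_j-\varphi_i$. Flow balance gives
$$\sum_{i,j}\bar c_{ij}f_{ij}=\sum_i(q_iE_i-\varphi_ir_i)=\sum_iq_i(E_i-e_i). \tag{4}$$

The reduced cost is zero from a hub to an incident relay, from a relay or an open hub to its own drain, and between nodes of potential zero. The links from gateways to their own stations contribute $\sum_ih_i$ to (4). Links from hubs and relays into anchors have $\bar c\ge-1$ and carry $O^*(\zeta)$ in total.

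Every remaining link has $\bar c\ge\kappa/3$, as the following cases show.

- From a drain or anchor to a hub or relay, $\bar c=\varphi_j\ge\kappa/3$.
- From a relay, every node other than its drain is at least $\Delta/2$ away. Hence $c_{ij}\ge2c_a$ and $\bar c\ge\varphi_i\ge\kappa/3$.
- From a hub to the drain of an incident arc, $\bar c=\kappa$.
- Between gateways of one site, $\bar c=c_{ij}\ge\Delta^n$.
- Every other remaining target of hub $v$ is at least $R_v+\Delta/2$ away, by Lemma 1. Hence $\bar c\ge(\Delta/2)^n$.

Let $\mathcal L$ be the total flow on these remaining links. Then (4) yields
$$\frac\kappa3\,\mathcal L+\sum_iq_i\Big(\frac{e_i}{1-\gamma}-E_i\Big)\le\frac{\gamma}{1-\gamma}\sum_iq_ie_i+\Big|\sum_ih_i\Big|+O^*(\zeta)=O^*(S).$$
Every term on the left is nonnegative, and every nonzero price is at least $k^{-O(1)}$. So $\mathcal L=O^*(S)$, and $E_i=e_i+O^*(S)$ at every hub and relay.

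*Reading the solution.* All link costs are $k^{O(1)}$. At hubs and relays, we may therefore ignore the remaining links and the links into anchors, with error $O^*(S)$.

The energy equality at the relay of $a$ now says that its two hubs send it $2\lambda_a+O^*(S)$ in total. Both amounts are nonnegative. Hence they equal $\lambda_a(1\pm z_a)+O^*(S)$ for some $z_a\in[-1,1]$.

By (3) and the observations after it, all laws and the first two equations of (2) hold within $O^*(S)$. Define $y$ by the third equation of (2). Claim 1(ii) gives $Az=b$ within $O^*(S)$. The slack terms are nonnegative, so $\mathcal S$ holds within $O^*(S)$. ∎

## 4. A Tight Lower Bound for Maximizing Network Lifetime

Let $\Phi$ be a CNF formula with $\nu$ variables and $s\ge\nu$ literal occurrences. By repeating clauses, we may assume that $s$ exceeds any given constant. Section 4.1 encodes $\Phi$ in the digits of $2M$ real numbers. Section 4.2 computes the required products with gateways, and Sections 4.3 and 4.4 complete the reduction.

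### 4.1. Reading the Digits of a Coordinate

Put
$$b=\lceil\log_2s\rceil,\qquad D=2^b,\qquad B=4D,\qquad L=\lceil\nu/(2Mb)\rceil.$$
After adding dummy variables, split the variables into blocks of $b$ bits, indexed by $1\le t\le2M$ and $1\le l\le L$. An assignment is an array of digits $Y^t_l\in\{0,\dots,D-1\}$. Its *code* is the vector with coordinates $\sum_lY^t_lB^{-l}$. Codes lie in $[0,\frac14]^{2M}$, and two distinct codes differ by at least $B^{-L}$ in some coordinate.

We define a system $\mathcal B$ with parameters $\xi^1,\dots,\xi^{2M}$. For each $t$, which we omit from the notation, it has variables $y_{lv}$ and $y_{lv,jw}$ in $[0,1]$, for all digits $v,w$ and all $j<l$. Their constraints are
$$\sum_vy_{lv}=1,\qquad\sum_wy_{lv,jw}=y_{lv},\qquad\sum_vy_{lv,jw}=y_{jw}, \tag{5}$$
$$\Big|\,\xi y_{lv}-vB^{-l}y_{lv}-\sum_{j<l}\sum_wwB^{-j}y_{lv,jw}\Big|\le\tfrac14B^{-l}y_{lv}. \tag{6}$$
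For each clause we also require $\sum y^t_{lv}\ge1$, where the sum runs over the triples $(t,l,v)$ such that value $v$ of block $(t,l)$ satisfies the clause. The only nonlinear terms are the products $\xi^ty^t_{lv}$.

Set
$$\delta=\frac1{12MD(5B)^L}.$$
Since $(5B)^L=(20D)^L$, we have
$$2^{\nu/(2M)}\le1/\delta\le2^{\nu/(2M)+O(\nu/\log s)}s^{O(1)}. \tag{7}$$

**Lemma 2.** If $\xi$ is the code of a satisfying assignment, then $\mathcal B$ has an exact solution. Conversely, if $\mathcal B$ holds within $\delta$ for some $\xi\in\mathbb R^{2M}$, then $\xi$ is within $0.4B^{-L}$ of the code of a satisfying assignment in every coordinate.

*Proof.* For the first statement, let $y_{lv}$ indicate $Y_l=v$, and let $y_{lv,jw}=y_{lv}y_{jw}$. Then (6) holds because $\sum_{j>l}Y_jB^{-j}\le B^{-l}/4$.

For the converse, fix $t$. Choose the digits successively, taking for $Y_l$ a value $v$ that minimizes $|\Theta_{lv}|$, where
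$$\Theta_{lv}=\xi-\sum_{j<l}Y_jB^{-j}-vB^{-l}.$$
The triangle inequality gives $|\Theta_{lv}|\ge\frac12|v-Y_l|B^{-l}$. So for $v\ne Y_l$,
$$|\Theta_{lv}|-\tfrac14B^{-l}\ge\tfrac14|v-Y_l|B^{-l}. \tag{8}$$
Combining (6) with the second equation of (5) gives, for every $v$,
$$\big(|\Theta_{lv}|-\tfrac14B^{-l}\big)y_{lv}\le U_{lv}:=2\delta+\sum_{j<l}B^{-j}\sum_w|w-Y_j|\,y_{lv,jw}. \tag{9}$$

Let $Z_l=B^{-l}\sum_v|v-Y_l|\,y_{lv}$. By (8) and (9), $Z_l\le4\sum_vU_{lv}$. By the third equation of (5),
$$\sum_vU_{lv}\le2D\delta+\frac{D^2\delta}{B-1}+\sum_{j<l}Z_j\le3D\delta+\sum_{j<l}Z_j.$$
Induction gives $\sum_vU_{lv}\le3D\delta\,5^{l-1}$. The total weight on digits other than the chosen ones is therefore
$$\sum_{t,l}\sum_{v\ne Y^t_l}y^t_{lv}\le2M\sum_{l=1}^L12D\delta\,5^{l-1}B^l\le6MD\delta(5B)^L=\tfrac12 .$$
Each clause sum is at least $1-\delta>\frac12$, so it contains a chosen digit. Thus $Y$ satisfies $\Phi$.

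Finally, $y_{LY_L}\ge\frac12-\delta\ge\frac13$ and $U_{LY_L}\le B^{-L}/20$. By (9), $|\Theta_{LY_L}|\le0.4B^{-L}$. ∎

The error grows by only a constant factor per digit, while a digit holds $\log_2 s$ bits. This is what makes the exponent sharp.

### 4.2. Multiplication by Rings of Gateways

Put $Q=2s^2$ and $\zeta=2^{-s^2}$. A *ring* is a set of gateways forming a regular $Q$-gon around a site. We write $\langle\cdot\rangle$ for the mean over a ring.

We use the Gauss–Radau rule on $[0,1]$ [1, Section 25.4]. It has nodes $0=a_0<a_1<\dots<a_{Q-1}<1$ and positive weights $\omega_j$, with $\omega_0=1/Q^2$. It integrates every polynomial of degree at most $2Q-2$ exactly.

For $x\in\mathbb C$, let $u(\theta)=|e^{\mathrm i\theta}-x|^n-1$. Let $F_a(x)$ and $\Psi(x)$ be the means over the whole circle of $u/(1+au)$ and of $e^{\mathrm i\theta}u$, respectively.

**Claim 2.** There is an integer $C$, depending only on $n$, such that the following hold for $|x|\le1/C$.

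(i) $|u|\le\min(C|x|,\frac12)$.

(ii) For every ring and every $a\in[0,1]$, the means $\langle u/(1+au)\rangle$ and $\langle e^{\mathrm i\theta}u\rangle$ are within $4\cdot2^{-Q}$ of $F_a(x)$ and $\Psi(x)$.

(iii) $|\sum_j\omega_jF_{a_j}(x)|\le2^{-Q}$.

(iv) For $0<\eta\le1/C$, every complex number of modulus at most $\eta/4$ equals $\Psi(x')$ for some $|x'|\le\eta$.

*Proof.* With $z=e^{\mathrm i\theta}$, we have
$$u=(1-x/z)^{n/2}(1-\bar xz)^{n/2}-1.$$
For small $|x|$, this is holomorphic on $\frac12\le|z|\le2$ and bounded there by $O(|x|)\le\frac12$. This gives (i).

The functions $u/(1+au)$ and $zu$ are bounded by 1 on the annulus, so their Fourier coefficients of order $p$ are at most $2^{-|p|}$ in modulus. A ring mean retains only the orders divisible by $Q$. This gives (ii).

For (iii), expand in powers of $u$ and use the exactness of the rule:
$$\Big|\sum_j\omega_j\frac u{1+a_ju}-\ln(1+u)\Big|\le\sum_{p\ge2Q}|u|^p\le2^{-Q}.$$
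The function $\ln(1+u)=n\ln|e^{\mathrm i\theta}-x|$ has mean zero on the circle, by the mean value property of harmonic functions.

Finally, the binomial series gives
$$\Psi(x)=-x\sum_{p\ge0}\binom{n/2}{p+1}\binom{n/2}{p}|x|^{2p}=-x\big(n/2+O(|x|^2)\big),$$
and the factor multiplying $-x$ is real. The intermediate value theorem on a ray gives (iv). ∎

For a scale $\eta$ to be chosen below, a placement defines the parameters of $\mathcal B$ by
$$\Psi(x_m)=\tfrac\eta2\big(\xi^{2m-1}+\mathrm i\,\xi^{2m}\big). \tag{10}$$
Site $m$ is responsible for the $J=2LD$ products involving these two coordinates. Give it $(2J+Q-1)Q$ equally spaced gateways, partitioned into $2J+Q-1$ rings. Let $\theta_i$ be the angle of gateway $i$, and put $\mu=1/(8JQ^2)$.

The gateway system $\mathcal S$ has the variables $y$ of $\mathcal B$ as its auxiliary variables, and three groups of constraints.

1. Each product $\xi^ty$ has two rings $\mathcal R^+$ and $\mathcal R^-$. On $\mathcal R^\pm$ we require $g_i=\mu(1\pm y\cos\theta_i)$ if $t$ is odd, and $g_i=\mu(1\pm y\sin\theta_i)$ if $t$ is even.
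2. At each site, each $j=1,\dots,Q-1$ has one ring, on which we require $g_i+a_jh_i=\omega_j/4$.
3. Each constraint of $\mathcal B$ is multiplied by $\mu\eta$, and the term $\mu\eta\,\xi^ty$ is replaced by $\langle h\rangle_{\mathcal R^+}-\langle h\rangle_{\mathcal R^-}$.

The size of $\mathcal S$ is $s^{O(1)}$ and does not depend on $\eta$. The first group performs the multiplications. The second cancels the first group's net effect on energy, wherever the station stands near its site.

**Claim 3.** Fix $y$ and a placement with all $|x_m|\le1/C$. Groups 1 and 2, together with $h_i=g_iu_i$, have a unique solution $(g^\circ,h^\circ)$. It satisfies $0\le g_i^\circ\le\frac12$ and
$$\big|\langle h^\circ\rangle_{\mathcal R^+}-\langle h^\circ\rangle_{\mathcal R^-}-\mu\eta\,\xi^ty\big|\le\zeta,\qquad\Big|\sum_ih_i^\circ\Big|\le\zeta .$$

*Proof.* Group 1 gives $g_i^\circ$ explicitly, and group 2 gives $g_i^\circ=\omega_j/(4(1+a_ju_i))$. The bounds on $g^\circ$ follow from Claim 2(i). By Claim 2(ii) and (10),
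$$\langle h^\circ\rangle_{\mathcal R^\pm}=\mu F_0(x_m)\pm\tfrac12\mu\eta\,\xi^ty+O(\mu2^{-Q}).$$
This proves the first estimate, since $2^{-Q}=\zeta^2$.

We have $2J\mu=\omega_0/4$. So the ring means at site $m$ add up to $\frac14\sum_{j\ge0}\omega_jF_{a_j}(x_m)+O(2^{-Q})$. By Claim 2(iii), $|\sum_ih_i^\circ|=O(Q2^{-Q})\le\zeta$. ∎

### 4.3. The Lifetime Gap

Let $P$ be given by Theorem 1 for the size of $\mathcal S$. Choose
$$\eta=\frac1{16CGP},\qquad\gamma=\frac{\mu\eta\delta}{7P},$$
and build the network of Theorem 1. By (7), $\gamma\ge2^{-O(s)}$. For large $s$ we therefore have
$$(P+3)\zeta\le\gamma^2,\qquad\gamma\le\frac1{100P}. \tag{11}$$

**Lemma 3.** (i) For each satisfying assignment there is a placement whose vector $\xi$ is its code and whose lifetime is at least $1-P\zeta$. (ii) Every placement with lifetime at least $1-\gamma$ has one station within $4\eta$ of each site. Its vector $\xi$ is within $0.4B^{-L}$, in every coordinate, of the code of a satisfying assignment.

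*Proof.* For (i), Claim 2(iv) provides offsets $|x_m|\le\eta$ that realize the code in (10). Take $y$ from Lemma 2 and $(g^\circ,h^\circ)$ from Claim 3. They satisfy the hypotheses of Theorem 1(a).

For (ii), Theorem 1(b) provides $g,h,y$ that satisfy $\mathcal S$ within $PS$, where $S=\gamma+|\sum_ih_i|$. Groups 1 and 2 imply $|g_i-g_i^\circ|\le2PS$. Since $|u_i|\le4C\eta$,
$$|h_i-h_i^\circ|\le8C\eta PS=\frac S{2G}.$$
Sum over the gateways and use Claim 3. This gives $S\le\gamma+\zeta+S/2$, and so $S\le4\gamma$.

Each difference of ring means in group 3 is now within $3\gamma$ of $\mu\eta\,\xi^ty$. Each constraint of $\mathcal B$ contains at most one product. Hence $\mathcal B$ holds within $(4P+3)\gamma/(\mu\eta)\le\delta$, and Lemma 2 applies. ∎

### 4.4. Integer Data and the Main Result

We now return to the given $\alpha,\beta,\rho$. Let $\Lambda=2^{s^3}$. Take integer coordinates, rates $\hat r_i$ and energies $\hat e_i$ within distance one of the coordinates of $\Lambda p_i$, of $\Lambda r_i$ and of $\beta\Lambda^{n+1}e_i$, respectively.

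These integers can be computed in polynomial time. The construction uses arithmetic, rational powers, roots of unity, the Gauss–Radau rule, and intersections of circles that overlap by at least $\tau/2$. All of these can be evaluated to polynomially many bits.

**Claim 4.** Let $\hat T(x)$ be the lifetime of the integer network at the placement $x$ scaled by $\Lambda$. For every $x$,
$$\frac1{\hat T(x)}\le\frac{1+\zeta}{T(x)}+\zeta,\qquad\frac1{T(x)}\le\frac{1+\zeta}{\hat T(x)}+\zeta .$$
Moreover, $(\alpha+\rho)\hat r_i\le\zeta\hat e_i$ for all $i$.

*Proof.* Divide lengths and rates by $\Lambda$, costs by $\beta\Lambda^n$, and energies by $\beta\Lambda^{n+1}$. For some $\iota=O(1/\Lambda)$, each link cost in either network is at most $1+\iota$ times its counterpart, plus $\iota$. The reception cost is at most $\iota$. Rates and energies differ by at most $\iota$, and their ideal values are at least $\zeta\eta^n$.

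By Property 1(i), we may assume that each sensor handles $s^{O(1)}$ flow. Apply Property 1(ii) in each direction. The resulting relative and additive errors in $\max_iE_i/e_i$ are at most $\iota s^{O(1)}/\zeta\le\zeta$.

The last assertion follows from $\hat r_i/\hat e_i\le s^{O(1)}/(\zeta\Lambda^n)$. ∎

**Theorem 2.** Fix an integer $M\ge1$ and rationals $n\ge1$, $\beta>0$ and $\alpha,\rho\ge0$. From a CNF formula with $\nu$ variables and $s$ literal occurrences, one can compute in polynomial time a network with integer data and a number $\gamma\in(0,\frac1{100}]$ such that
$$1/\gamma\le2^{\nu/(2M)+O(\nu/\log s)}s^{O(1)}.$$
If the formula is satisfiable, then $T^*\ge1-\gamma^2$. Otherwise every placement has lifetime below $1-\gamma/2$. Consequently:

1. Placing $M$ base stations to maximize lifetime is NP-hard.
2. Under SETH, there is no $c>0$ for which the problem has a $(1-\varepsilon)$ approximation algorithm with running time $|I|^{O(1)}\varepsilon^{-(2M-c)}$.

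*Proof.* The bound on $\gamma$ follows from (7). If the formula is satisfiable, then Lemma 3(i), Claim 4 and (11) give a placement with $\hat T\ge1-(P+3)\zeta\ge1-\gamma^2$. If $\hat T(x)\ge1-\gamma/2$, then $T(x)\ge1-\gamma$ by Claim 4, and the formula is satisfiable by Lemma 3(ii). This proves the gap and statement 1.

An approximation with $\varepsilon=\gamma/8$ distinguishes the two cases. An algorithm as in statement 2, where we may assume $c<1$, would thus decide satisfiability in time
$$2^{(1-c/(2M))\nu+O(\nu/\log\nu)}s^{O(1)}$$
for every clause width. This contradicts SETH. ∎

In particular, unless $\mathrm P=\mathrm{NP}$, even one station cannot be placed in time polynomial in $|I|$ and $\log(1/\varepsilon)$. The construction also gives a statement that needs no complexity assumption.

**Corollary 1.** For the same fixed parameters and arbitrarily small values of $\varepsilon$, there is a network with $\log^{O(1)}(1/\varepsilon)$ sensors that has $\varepsilon^{-2M+o(1)}$ placements of lifetime at least $1-4\varepsilon^2$. Every continuous motion of the stations from one of these placements to another passes through a placement of lifetime below $1-\varepsilon$.

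*Proof.* Take the formula with one tautological clause for each variable, and put $\varepsilon=\gamma/2$. By (7), $\varepsilon=2^{-\nu/(2M)-o(\nu)}$. Lemma 3(i) gives $2^\nu$ placements with distinct codes.

Consider a motion along which the lifetime stays at least $1-\varepsilon$. By Claim 4 and Lemma 3(ii), each station stays near one site. The vector $\xi$ then varies continuously inside a union of disjoint closed cubes, each containing one code. It cannot move from one code to another. ∎

## 5. A Tight Lower Bound for Maximizing Weighted Network Capacity

The capacity problem has variable rates. We cap them individually by adding one sensor for each original sensor.

**Theorem 3.** Fix the parameters as in Theorem 2, with $\alpha>0$. Both consequences of Theorem 2 hold for the weighted capacity problem. They remain true if the algorithm is allowed to violate the lower bound $r_{\min}$.

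*Proof.* Start with the integer network of Theorem 2. It has $N\le P$ sensors. Give them weight zero. At the location of each sensor $i$, add a *feeder* with energy $\alpha\hat r_i$ and weight $1/\hat r_i$.

Require lifetime 1, and set $r_{\max}=\max_i\hat r_i$. Choose a positive $r_{\min}\le\zeta\min_i\hat r_i$ so small that every sensor, including the feeders, can send $r_{\min}$ directly to the first site. This takes polynomially many bits and makes the instance feasible.

Suppose that the formula is satisfiable. Take a routing with lifetime at least $1-\gamma^2$, and scale it by $\lambda=(1-\gamma^2)(1-\zeta)$. Let sensor $i$ produce $r_{\min}$. Let its feeder produce $\lambda\hat r_i-r_{\min}$ and hand this data to $i$. The feeder stays within its energy. By Claim 4, sensor $i$ spends at most $(1-\zeta)\hat e_i+\rho\hat r_i\le\hat e_i$. By (11), the capacity is at least
$$N(1-3\gamma^2)\ge N-\gamma/16.$$

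Conversely, suppose that a solution has capacity at least $N-\gamma/4$, whether or not it respects $r_{\min}$. Every link costs at least $\alpha$, so feeder $i$ produces at most $\hat r_i$. Each feeder must therefore produce at least $(1-\gamma/4)\hat r_i$.

Merge every feeder with its sensor. This gives a routing in the original network with rates at least $(1-\gamma/4)\hat r_i$ and powers at most $\hat e_i+\alpha\hat r_i\le(1+\zeta)\hat e_i$. By Property 1(ii), the original network has lifetime at least $1-\gamma/2$. So the formula is satisfiable.

An approximation with $\varepsilon=\gamma/(8N)$ distinguishes the two cases. Since $N=s^{O(1)}$, the running time calculation of Theorem 2 applies. ∎

## 6. Related Work

The closest work is [14], whose model and objectives we use, together with its predecessor [7]. Shi and Hou [13] later gave a scheme for one station that subdivides the plane by circles around the sensors. Its number of cells is again quadratic in $1/\varepsilon$. Theorem 2 shows that, under SETH, this common exponent belongs to the problem.

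Earlier hardness results for placement have other sources of difficulty. Bogdanov, Maneva and Riesenfeld [3] let the number of stations grow. Arkin et al. [2] study a model with restricted transmission schemes, in which routing itself can be NP-hard. We know of no earlier hardness result for a fixed number of freely placed stations with unrestricted splittable routing.

For general LPs, one parameter in the constraint matrix is enough for NP-hardness. Boveroux, Carvalho, Lodi and Louveaux [5] derive this from Matsui's reduction for linear multiplicative programming [10]; see also Pardalos and Vavasis [11]. The idea of storing a discrete choice in the digits of a real number and linearizing products of digits appears in [10]. The pair variables in (5) are of the kind introduced by Sherali and Adams [12]. Those hardness proofs choose the constraint matrix freely, and they do not give a sharp exponent of $1/\varepsilon$. Here the matrix must come from distances in the plane, and Lemma 2 loses only a $2^{o(\nu)}s^{O(1)}$ factor in precision.

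Phase 1 of our procedure follows the idea, due to Itai [9], of simulating linear equations by flows with side constraints. Ding, Kyng and Zhang [6] give an error-controlled version for two-commodity flow. Blank et al. [4] embed linear equations in point sets, also using anchor points, to obtain fine-grained lower bounds for continuous Euclidean $k$-center. Their approximation lower bound concerns a growing number of centers. The parts specific to the present paper are the realization of side constraints by batteries in a complete geometric network, and the cancellation of the station's effect on energy in Claim 3.

## 7. Conclusions

For every fixed number $M$ of base stations, the exponent $2M$ of $1/\varepsilon$ obtained in [14] is optimal under SETH, and exact placement is NP-hard even for one station. This holds for lifetime, and for weighted capacity when $\alpha>0$.

The hard instances use non-uniform rates and energies with polynomially many bits. We have not shown hardness for identical sensors, and we have not addressed the optimal dependence on $N$. A scheme with a smaller exponent of $1/\varepsilon$ would have to restrict the input, or else refute SETH.

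## Appendix

*Proof of Lemma 1.* We first draw the graph with polygonal arcs, and then cover the drawing by discs.

**Stubs.** Put the non-gateway vertices at $10(M+1),10(M+2),\dots$. Surround each of them, and each site, by an axis-parallel square of half-side 3. For every end of an arc, choose a *port* on the boundary of the corresponding square. Join the vertex to the port by a straight *stub*.

Keep the ports at least $k^{-O(1)}$ from one another and from the corners. If the gateways have angular spacing $\phi$, choose the two ports of gateway $i$ within angle $\phi/4$ of $p_i$, as seen from the site.

The stubs of $i$ then stay in that sector, at distance at least 1 from the site. For a point $p$ on such a stub and another gateway $j$ of the site,
$$|p-p_j|^2-|p-p_i|^2\ge2\big(\cos(\phi/4)-\cos(3\phi/4)\big)\ge k^{-O(1)}.$$
Discard the part of the stub inside the unit disc of $i$. What remains is at least $k^{-O(1)}$ from all other gateway discs.

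**Routes.** Give the arcs distinct, equally spaced offsets $\vartheta\in(0,1)$. From each port of an arc, go perpendicularly outward to the concentric square of half-side $3+\vartheta$. Follow that square until its top side is reached. Join the two points so obtained along the line of height $3+\vartheta$.

The two ends of an arc belong to different squares, so each route is simple. Parallel segments of different routes are at least $k^{-O(1)}$ apart. Different routes therefore meet only in right-angle crossings of two segments.

Make each crossing a closed vertex, and each port and bend an open vertex. We obtain a plane straight-line drawing with the following properties, for some $\Delta_0=k^{-O(1)}\le1/10$:

- All segment lengths, all angles between incident segments, and all distances between gateways are at least $\Delta_0$.
- Disjoint segments are at least $\Delta_0$ apart, and so are a non-gateway vertex and any segment not incident with it.
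- Each segment is at least $\Delta_0$ from every gateway disc to which it is not attached.

**Discs.** Center a disc of radius $\Delta_0/10$ at each non-gateway vertex. Fill the uncovered part of each segment by a chain of equal, consecutively tangent discs centered on it, with radius between $\Delta_0^2/200$ and $\Delta_0^2/100$. These discs represent new open vertices. Each segment receives at least one, so no two non-open vertices are adjacent. The ends of a chain are tangent to the end discs, because each segment points at their centers.

Chain centers on two incident segments are at least $(\Delta_0/10)\sin\Delta_0\ge\Delta_0^2/20$ apart. Non-adjacent discs along one segment are separated by at least a chain diameter. Together with the properties of the drawing, this proves items 1 and 2 with $\Delta=\Delta_0^2/200$.

For item 3, note that each tangency point lies on a chain disc. Any third disc is either non-adjacent to that chain disc or is its other neighbor, one diameter away.

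On a chain disc, mark an end of the diameter perpendicular to its segment. This point is at least one radius from both neighbors. On any other open disc, mark the point bisecting the angle between two consecutive segments. This point is at least $\Delta_0^2/25$ from each incident segment, and hence at least $\Delta$ from the adjacent chain discs. Item 2 covers all remaining discs. ∎
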